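# The Price of Unknown Signal Levels in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a finite–state Markov chain with positive transition matrix, whose states have distinct signal levels, observed in standard Gaussian white noise. We call *price* the largest factor by which ignorance of the levels multiplies the efficient asymptotic variance of a function of the transition matrix. Firstly, we prove that for fixed levels the price is at most a constant times the squared logarithm of the smallest invariant probability, whatever the mixing time. Secondly, we construct an example which attains this order. As a result, for any number of states and any fixed distinct levels, the worst price over transition matrices with entries at least $\varepsilon$ is of exact order $\log^2(1/\varepsilon)$ as $\varepsilon\to0$.

## 1 Introduction

We ask how much harder it is to identify the transition matrix $Q$ of a hidden Markov model (HMM) when the signal levels $h$ have to be identified too. LeGland and Mevel [10] studied the recursive maximum likelihood estimator (RMLE) when the entries of $Q$ are at least a known $\varepsilon>0$. Under regularity conditions, and assuming convergence to the true value, they showed that the averaged RMLE has asymptotic covariance $I_{\rm F}^{-1}$, the inverse Fisher information. In their simulations, the RMLE of $Q$ suffers little when $h$ is unknown, unlike the recursive conditional least squares estimator (RCLSE).

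In this paper, we determine how far this robustness can be made into a theorem. For Gaussian noise and fixed distinct levels, it holds up to a factor $\log^2(1/\varepsilon)$, and this factor cannot be improved (Theorem 1.3). The obstruction is a rarely visited state. For a two–state family, we find the order of the whole information matrix, and we show that the price is bounded on one side of an explicit threshold and unbounded on the other (Theorem 3.1). The loss is not specific to the RMLE: by local asymptotic normality, see Bickel and Ritov [3], no regular estimator has a covariance smaller than $I_{\rm F}^{-1}$.

The classical asymptotic theory, see Bickel, Ritov and Rydén [4], concerns a fixed parameter value. Dependence on the parameter has been quantified by Abraham, Gassiat and Naulet [1] for two–state models close to independence, and by Pham, Le, Rinaldo and Ho [13] for colliding Gaussian levels and trajectories of fixed length. Zhang and Weinberger [14] studied the symmetric two–state chain in high dimension, including the effect of an inexact level on the estimated flip probability. Peres and Quas [12] studied the entropy rate under rare transitions. To our knowledge, neither a bound on the price that is independent of the mixing time, nor its divergence at fixed levels, has been obtained before.

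Two ingredients have known origins. Filter stability at a rate independent of $Q$ was proved by Golowich, Moitra and Rohatgi [7] for finitely many observation values. We give a short proof of the version we need, using exterior products as in Atar and Zeitouni [2]. The exponent $\kappa$ of our example is the tail exponent of Kesten [9]. It also governs the singularity of Lyapunov exponents predicted by Derrida and Hilhorst [5], see Genovese, Giacomin and Greenblatt [6].

### 1.1 Statistical model

Let $\{X_n\}$ be a Markov chain on $\{1,\dots,N\}$, $N\ge2$, with transition matrix $Q=(q^{i,j})$, and let
$$Y_n=h^{X_n}+V_n\in\mathbf R^d ,$$
where $\{V_n\}$ is an independent standard Gaussian white noise. The parameter is $\theta=(Q,h)$. We assume throughout:

**Assumption A :** The entries of $Q$ are positive.

**Assumption B :** The levels $h^1,\dots,h^N$ are distinct.

Let $\nu$ be the invariant distribution and $\nu_{\min}$ its smallest entry. If all $q^{i,j}\ge\varepsilon$, then $\nu_{\min}\ge\varepsilon$. Since $I_{\rm F}$ does not depend on the initial distribution, we use the stationary process indexed by $\mathbf Z$, and set $\mathcal Y_n=\sigma(Y_j,\ j\le n)$.

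Let $b^i$ be the $\mathcal N(h^i,{\rm Id})$ density, $b=(b^i)$ and $B={\rm diag}(b^i)$. The notation $^*$ denotes transposition. A dot denotes the derivative in a direction $u=(\dot Q,\dot h)$, where the rows of $\dot Q$ sum to zero. Thus $\dot b^i(y)=(\dot h^i)^*(y-h^i)\,b^i(y)$.

In Sections 1 and 2, the positive constants $c,C$ and $\rho<1$ depend **only on $h$** (hence on $N$ and $d$). The symbol $\asymp$ denotes two–sided bounds with such constants.

### 1.2 Prediction filters and Fisher information

The prediction filter $p_n^i=\mathbf P[X_n=i\mid\mathcal Y_{n-1}]$ satisfies the Baum equation
$$p_{n+1}=\frac{Q^*B(Y_n)\,p_n}{b^*(Y_n)\,p_n}.$$
Let $w_n$ be the stationary solution of this equation differentiated in the direction $u$. Let $\ell_n$ be the log–likelihood of $(Y_1,\dots,Y_n)$, with the distribution of $X_1$ held fixed at $\nu$. We use the standard expressions [4, 11]
$$I(u):=u^*I_{\rm F}\,u=\lim_{n\to\infty}\frac1n\,\mathbf E\,\dot\ell_n^{\,2}
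=\mathbf E\Big[\frac{b^*(Y_0)\,w_0+\dot b^*(Y_0)\,p_0}{b^*(Y_0)\,p_0}\Big]^2. \tag{1}$$

**Lemma 1.1** *The matrix $I_{\rm F}$ is invertible, and*
$$I(u)\asymp\mathbf E|w_0|^2+\sum_i\mathbf E[(p_0^i)^2]\,|\dot h^i|^2 .$$

*Proof.* Given $\mathcal Y_{-1}$, the last expectation in (1) is $\int(b^*w_0+\dot b^*p_0)^2/(b^*p_0)\,dy$. The denominator lies between $\min_ib^i$ and $\max_ib^i$. By Assumption B, the functions $b^i$ and the coordinates of $(y-h^i)b^i$ are linearly independent. They are square integrable against $dy/\min_ib^i$. Both resulting quadratic forms in the coefficients $(w_0^i,\,p_0^i\dot h^i)$ are therefore finite and positive definite, which gives the estimate.

If $I(u)=0$, then $\dot h=0$ and $w_0=w_1=0$ a.s. Hence $\dot Q^*B(Y_0)p_0=0$ a.s., and $\dot Q=0$. $\square$

The efficient covariance for $Q$ is $(I_{QQ})^{-1}$ if $h$ is known, and $(I_{\rm F}^{-1})_{QQ}$ otherwise. Here the subscripts denote blocks.

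**Definition 1.2** *The price of unknown levels is*
$$\varpi(\theta)=\sup_{z\ne0}\frac{z^*(I_{\rm F}^{-1})_{QQ}\,z}{z^*(I_{QQ})^{-1}z}.$$

By the Schur complement formula, $1-1/\varpi$ is the squared operator norm of $I_{QQ}^{-1/2}I_{Qh}I_{hh}^{-1/2}$. This is symmetric in the two blocks, so
$$\varpi(\theta)=\sup_{u\neq0}\frac{I(\dot Q,0)}{I(\dot Q,\dot h)}=\sup_{u\ne0}\frac{I(0,\dot h)}{I(\dot Q,\dot h)}. \tag{2}$$

**Theorem 1.3** *Fix $N\ge2$, $d\ge1$ and distinct levels $h$. There exist $c,C,\varepsilon_0>0$, depending only on $h$, such that:*

*(i) for every positive transition matrix $Q$,*
$$\varpi(Q,h)\le C\log^2(1/\nu_{\min});$$

*(ii) for every $0<\varepsilon\le\varepsilon_0$, some $Q$ with all entries at least $\varepsilon$ satisfies*
$$\varpi(Q,h)\ge c\log^2(1/\varepsilon).$$

Part (i) is proved in Section 2, and part (ii) in Section 3. Notice that slow switching alone is harmless: the price stays bounded as long as no state is rare.

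## 2 Upper bound on the price

### 2.1 Forgetting, uniformly in the transition matrix

Let $\wedge^2M$ be the matrix of $2\times2$ minors of $M$, so that $\wedge^2(MM')=(\wedge^2M)(\wedge^2M')$. Let $\|\cdot\|$ be the largest absolute row sum. Suppose row $i$ of $M$ is $P^i\pi^i$, with $P^i\ge0$ and $\pi^i$ a probability vector. Then the absolute sum of row $\{i,i'\}$ of $\wedge^2M$ is at most
$$P^iP^{i'}\min(1,|\pi^i-\pi^{i'}|_1). \tag{3}$$
In particular $\|\wedge^2Q\|\le1$. Define
$$M_n=B(y_1)Q\cdots B(y_n)Q,\qquad \alpha_n=\int\|\wedge^2M_n\|^{1/2}\,dy_1\cdots dy_n .$$

**Lemma 2.1** *For all $n\ge0$, $\alpha_n\le C\rho^n$.*

*Proof.* Write the rows of $M_n$ as $P_n^i\pi_n^i$. Each $P_n^i$ is a probability density, and $P^i_{n+1}=P_n^i\;b^*(y_{n+1})\pi_n^i$. Probability densities satisfy $1-\int\sqrt{ff'}\ge\frac18(\int|f-f'|)^2$. Since the $b^j$ are linearly independent,
$$\int\sqrt{P_n^iP_n^{i'}}-\int\sqrt{P_{n+1}^iP_{n+1}^{i'}}\ \ge\ c\int\sqrt{P_n^iP_n^{i'}}\;|\pi_n^i-\pi_n^{i'}|_1^2 .$$
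The left sides sum over $n$ to at most one. By (3) and Hölder's inequality, $\sum_n\alpha_n^4\le C$. Hence $\alpha_n\le C$ for all $n$, and $\alpha_{n_0}\le\frac12$ for some $1\le n_0\le C$. We conclude from $\alpha_{n+m}\le\alpha_n\alpha_m$. $\square$

For $J\subset\mathbf Z$, write $Y_J=(Y_j,\ j\in J)$.

**Lemma 2.2** *Let $(k,k+m]\subset J\subset(-\infty,k+m]$, and let $J'$ be obtained by adding to $J$ any set of times larger than $k+m$. Then*
$$\mathbf E\,\big|\,\mathbf P[X_k=i\mid Y_{J'}]-\mathbf P[X_k=i\mid Y_J]\,\big|\le C\rho^m .$$
*The same holds with time reversed.*

*Proof.* Given $(Y_J,X_{k+m+1})$, the added observations are independent of $X_k$. By Jensen's inequality, the left side is at most $\mathbf E\sum_j|c_{ij}|$, where $c_{ij}$ is the conditional covariance of $1_{\{X_k=i\}}$ and $1_{\{X_{k+m+1}=j\}}$ given $Y_J$.

Condition on the observations with times in $J\cap(-\infty,k]$, and let $\mu$ be the resulting law of $X_k$. Let $M=QM_m$, evaluated at $(Y_{k+1},\dots,Y_{k+m})$. The conditional density of this block is $Z=\sum_{i,j}\mu^iM_{ij}$, and
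$$c_{ij}=Z^{-2}\sum_{i',j'}\mu^i\mu^{i'}(M_{ij}M_{i'j'}-M_{ij'}M_{i'j}).$$
Thus
$$|c_{ij}|\le\min(1,Z^{-2}\|\wedge^2M_m\|)\le Z^{-1}\|\wedge^2M_m\|^{1/2},$$
and $\mathbf E|c_{ij}|\le\alpha_m$. Finally, the reversed process is an HMM with the same levels. $\square$

### 2.2 Information about the levels

For $0\le m\le\infty$, define
$$\pi^i_{k,m}=\mathbf P[X_k=i\mid Y_j,\ 0<|j-k|\le m],\qquad
\Phi_m=\sum_i\mathbf E[(\pi^i_{0,m})^2]\,|\dot h^i|^2 .$$
Jensen's inequality, and Lemma 2.2 applied once in each direction of time, give
$$\Phi_m\ge\nu_{\min}^2|\dot h|^2,\qquad \Phi_\infty\le\Phi_m+C\rho^m|\dot h|^2. \tag{4}$$

**Proposition 2.3** *For every direction $(\dot Q,\dot h)$ and every finite $m$,*
$$I(\dot Q,\dot h)\ge\frac{c\,\Phi_m}{m+1},\qquad
I(0,\dot h)\le C(m+1)\Phi_\infty+C\rho^{m/4}|\dot h|^2 .$$

*Proof.* For the first bound, we use a statistic orthogonal to the nuisance parameter $Q$, in the manner of Neyman. By linear independence, there are bounded functions $\psi^i:\mathbf R^d\to\mathbf R^d$, depending only on $h$, such that
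$$\int\psi^i\,b^j\,dy=0,\qquad\int\psi^i(y)\,(y-h^j)^*\,b^j(y)\,dy=1_{\{i=j\}}\,{\rm Id}.$$
Regard $\Psi_k=\sum_i\pi^i_{k,m}\,(\dot h^i)^*\psi^i(Y_k)$ as a fixed bounded function of the observations. For $m<k\le n-m$ and any parameter $\theta'$,
$$\mathbf E^{\theta'}\Psi_k=\sum_{i,j}\mathbf E^{\theta'}[\pi^i_{k,m}1_{\{X_k=j\}}]\;(\dot h^i)^*\!\int\psi^i\,b^j_{\theta'}\,dy .$$
The integrals vanish at $\theta'=\theta$, so differentiation gives $\mathbf E[\Psi_k\dot\ell_n]=\Phi_m$.

Moreover $\mathbf E\Psi_k^2\le C\Phi_m$, and $\Psi_k$ is centered given $(Y_j,\ j\ne k)$. Hence $\mathbf E[\Psi_k\Psi_l]=0$ for $|k-l|>m$. The Cauchy–Schwarz inequality yields
$$(n-2m)^2\Phi_m^2\le C\,n\,(2m+1)\,\Phi_m\;\mathbf E\dot\ell_n^{\,2},$$
and the first bound follows from (1).

Now let $\dot Q=0$. By Fisher's identity, $\dot\ell_n=\sum_{k=1}^ns_k$ with
$$s_k=\sum_i\mathbf P[X_k=i\mid Y_1,\dots,Y_n]\,(\dot h^i)^*(Y_k-h^i)=\frac{\dot b^*(Y_k)\,\pi}{b^*(Y_k)\,\pi},$$
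where $\pi$ is the law of $X_k$ given the other $n-1$ observations. The variable $s_k$ is centered given these observations. As in Lemma 1.1, and then by Jensen's inequality,
$$\mathbf Es_k^2\le C\sum_i\mathbf E[(\pi^i)^2]\,|\dot h^i|^2\le C\Phi_\infty .$$

For $k<l$, define $s_k'$ like $s_k$, but conditioning only on $Y_1,\dots,Y_{l-1}$. Then $\mathbf E[s_k's_l]=0$. By Lemma 2.2, the conditional probabilities in $s_k$ and $s_k'$ differ by at most $C\rho^{(l-k)/4}$ in $L^4$. Therefore
$$|\mathbf E[s_ks_l]|\le\|s_k-s'_k\|_2\,\|s_l\|_2\le C\rho^{(l-k)/4}|\dot h|^2 .$$
We use this estimate when $l-k>m$, and the bound $C\Phi_\infty$ otherwise. $\square$

*Proof of Theorem 1.3 (i).* Take the least $m$ such that $\rho^{m/4}\le\nu_{\min}^2$. Since $\nu_{\min}\le\frac12$, we have $m+1\le C\log(1/\nu_{\min})$. By (4) and Proposition 2.3,
$$I(0,\dot h)\le C(m+1)\Phi_m\le C(m+1)^2\,I(\dot Q,\dot h).$$
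We conclude by (2). $\square$

## 3 Example : a rarely visited state

Let $N=2$, $d=1$, $\delta=h^2-h^1>0$, and
$$Q=\begin{pmatrix}1-a&a\\1-r&r\end{pmatrix}.$$
We introduce the following functions of the parameter:
$$\kappa=1+\frac2{\delta^2}\log\frac{1-a}{r},\qquad L=\log\frac{(1-a)\,r}{a\,(1-r)},\qquad\sigma=\kappa\delta,\qquad\Lambda=\kappa L .$$
Where $\kappa>0$, the variables $(h^1,\delta,\sigma,\Lambda)$ are smooth coordinates.

We evaluate $I_{\rm F}$ along the family in which $h$ and $\kappa>1$ are fixed and $a\to0$, that is,
$$r=(1-a)\,e^{-(\kappa-1)\delta^2/2}.$$
Then $r$ has a limit in $(0,1)$, and $L=\log(1/a)+O(1)$. Derivatives are still taken in the full four–dimensional model. From now on, constants may also depend on $\kappa$, and $a$ is small enough.

**Theorem 3.1** *(i) If $1<\kappa<2$, then uniformly in the direction $u$,*
$$I(u)\asymp(\dot h^1)^2+a^\kappa\,\big[\,\dot\delta^2+L\,\dot\sigma^2+\dot\Lambda^2\,\big], \tag{5}$$
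*and $\varpi\asymp L^2$.*

*(ii) If $\kappa>2$, then $\varpi$ remains bounded as $a\to0$.*

**Corollary 3.2** *If $1<\kappa<2$, the efficient asymptotic variances have the following exact orders as $a\to0$.*

| Unknown parameters | for $\log a$ | for $r$ |
|---|---|---|
| $a$ | $a^{-\kappa}$ | |
| $a,\ r$ | $a^{-\kappa}\log(1/a)$ | $a^{-\kappa}/\log(1/a)$ |
| $a,\ r,\ h$ | $a^{-\kappa}\log^2(1/a)$ | $a^{-\kappa}$ |

We do not treat the critical case $\kappa=2$.

The intuition for (5) is as follows. Typical visits to state 2 go unnoticed. The information comes from exceptional visits, which occur at a rate of order $e^{-\Lambda}$, last a time of order $L$, and have apparent height $\sigma$ instead of $\delta$. Changing $\delta$ with $\sigma$ and $\Lambda$ fixed is therefore hard to detect, although it moves $\log a$ at a speed of order $L$.

### 3.1 The filter and its derivative

Write now $p_n=\mathbf P[X_n=2\mid\mathcal Y_{n-1}]\in(a,r)$, and
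$$U_n=\frac{1-r}{r}\,\frac{p_n}{1-p_n}\in(e^{-L},1),\qquad x_n=\log U_n .$$
Then $p_n\asymp U_n$, $1-p_n\asymp1$, and $\mathbf EU_n\asymp\mathbf P[X_n=2]\asymp a\asymp e^{-L}$. Set
$$v=\tfrac12\kappa\delta^2,\qquad\xi_n=\delta\,(Y_n-h^1)-v,\qquad Z_n=U_ne^{\xi_n}.$$
The Baum equation becomes
$$U_{n+1}=\frac{e^{-L}+Z_n}{1+Z_n}. \tag{6}$$
Define
$$g_n=\frac{e^{-L}}{e^{-L}+Z_n},\qquad k_n=\frac{Z_n}{1+Z_n},\qquad f_n=1-g_n-k_n=(1-e^{-L})(1-g_n)(1-k_n).$$
Notice that $g_n\le e^{-L}/U_{n+1}$ and $k_n\le U_{n+1}$. With $H(s)=-s\log s-(1-s)\log(1-s)$, equation (6) and its derivative read
$$x_{n+1}=f_n(x_n+\xi_n)-g_nL+H(g_n)-H(k_n),\qquad
\dot x_{n+1}=f_n(\dot x_n+\dot\xi_n)-g_n\dot L. \tag{7}$$

Since $0<f_n\le1-e^{-L}$, the equations
$$A_{n+1}=f_nA_n+g_n,\qquad T_{n+1}=f_n(T_n+1),\qquad D_{n+1}=f_nD_n+H(k_n)-H(g_n)$$
have unique stationary solutions. These are bounded, with $0\le A_n\le1$ and $T_n\ge0$. Put
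$$\bar T_n=T_n-\frac LvA_n,\qquad t=\frac{\dot\delta}{\delta},\qquad\beta=-\frac{\delta\dot\sigma}2,\qquad\lambda=-\frac{\dot\Lambda}\kappa .$$
From $v=\sigma\delta/2$ and $L=\Lambda\delta/\sigma$, we get
$$\dot\xi_n=t\,\xi_n+\beta-\delta\dot h^1,\qquad \dot L=tL-\lambda+\beta L/v. \tag{8}$$
Hence, by (7),
$$\dot x_n=t\,(x_n+D_n)+\lambda A_n+\beta\bar T_n-\delta\dot h^1\,T_n. \tag{9}$$
We also have
$$\dot p_n=p_n(1-p_n)\Big[\dot x_n+\frac{\dot r}{r(1-r)}\Big]. \tag{10}$$
Finally, let $\zeta=\log\frac r{1-a}=\frac12\delta(\delta-\sigma)$. Differentiating the definitions of $L$ and $\zeta$ gives
$$\dot\zeta=\delta^2(1-\tfrac\kappa2)\,t+\beta,\qquad
\frac{\dot a}a=-(1+O(a))\,\dot L+O(1)\,\dot\zeta,\qquad
\frac{\dot r}r=(1+O(a))\,\dot\zeta+O(a)\,\dot L. \tag{11}$$

We shall use two changes of probability. Under $\mathbf P_0$, let $Y_0,Y_1,\dots$ be i.i.d. $\mathcal N(h^1,1)$ and independent of $\mathcal Y_{-1}$. The Baum equation gives
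$$(1-p_n)+p_n\frac{b^2(Y_n)}{b^1(Y_n)}=(1-a)(1+Z_n)\frac{1-p_n}{1-p_{n+1}} .$$
Let $\mathcal L_j$ be the density, relative to $\mathbf P_0$, of the law of $(Y_0,\dots,Y_{j-1})$ given $\mathcal Y_{-1}$. Multiplying these identities, we obtain
$$c\,(1-a)^j\le\mathcal L_j\le C\,\Pi_j,\qquad\text{where }\ \Pi_j=\prod_{n=0}^{j-1}(1+Z_n). \tag{12}$$

Let $S_j=\xi_0+\dots+\xi_{j-1}$. Under $\mathbf P_0$ the increments are $\mathcal N(-v,\delta^2)$, so $e^{\kappa S_j}$ is a martingale with mean one. It defines a probability $\tilde{\mathbf P}$ under which the increments are i.i.d. $\mathcal N(v,\delta^2)$.

With $G_{i,j}=\prod_{n=i}^{j-1}(1-g_n)$, iteration of (6) gives
$$U_j\,G_{0,j}=U_0\,e^{S_j}/\Pi_j. \tag{13}$$

### 3.2 Upper estimates

In this subsection and the next, $1<\kappa<2$. Set
$$\gamma=1+\kappa/2\in(\kappa,2),\qquad \eta=\min(\gamma-\kappa,\kappa-1),\qquad\varphi_j(z)=\tilde{\mathbf E}\,e^{-\eta|S_j-z|}.$$

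**Lemma 3.3** *For all $z\ge0$,*
$$\sum_{j\ge0}\varphi_j(z)\le C,\qquad\sum_{j\ge0}(j-z/v)^2\varphi_j(z)\le C(1+z). \tag{14}$$
*For any nonnegative measurable functions $F_j$,*
$$\mathbf E\Big[U_0^\gamma\sum_{j\ge0}G_{-j,0}^\gamma\,F_j(g_{-j-1},k_{-j-1})\Big]
\le C\,\mathbf E\Big[U_0^\kappa\sum_{j\ge0}\varphi_j(-x_0)\,F_j(g_{-1},k_{-1})\Big]. \tag{15}$$

*Proof.* We have $\varphi_0(z)=e^{-\eta z}$. For $j\ge1$, put $\Delta=|vj-z|$. Splitting according to whether $|S_j-z|\ge\Delta/2$, and bounding the Gaussian density on the complement, gives
$$\varphi_j(z)\le e^{-\eta\Delta/2}+Cj^{-1/2}e^{-\Delta^2/(8\delta^2j)}.$$
If $z/2<vj<2z$, the last term is at most $Cz^{-1/2}e^{-c\Delta^2/z}$. Otherwise it is at most $Ce^{-c\Delta}$. Summation gives (14).

Let $\chi=U_0e^{S_j}$. The left side of (13) is at most one, so $\Pi_j\ge\max(1,\chi)$. By (12) and (13), with all expectations conditional on $\mathcal Y_{-1}$,
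$$\mathbf E[(U_jG_{0,j})^\gamma]\le C\,\mathbf E_0[\chi^\gamma\Pi_j^{1-\gamma}]\le C\,\mathbf E_0\min(\chi^\gamma,\chi)
=C\,U_0^\kappa\,\tilde{\mathbf E}\min(\chi^{\gamma-\kappa},\chi^{1-\kappa}).$$
This is at most $CU_0^\kappa\varphi_j(-x_0)$. Multiplying by $F_j(g_{-1},k_{-1})$, taking expectations and using stationarity gives (15). $\square$

**Proposition 3.4** *We have*
$$\mathbf E\,U_0^\gamma\le Ca^\kappa,\qquad\mathbf E[U_0^2D_0^2]\le Ca^\kappa,\qquad\mathbf E[U_0^2\bar T_0^2]\le CLa^\kappa .$$

*Proof.* Write $U,z,g,k$ for $U_0,-x_0,g_{-1},k_{-1}$. Let $\omega=e^{-L}/U=e^{-(L-z)}$. Then $g\le\omega\le1$, $k\le U$, and
$$\mathbf E[\omega^{\kappa-1}U^\kappa]=e^{-(\kappa-1)L}\,\mathbf EU\le Ca^\kappa. \tag{16}$$

The sequence $\{g_n\}$ is stationary and positive, so $G_{-j,0}\to0$ a.s. By telescoping,
$$1=\sum_{j\ge0}\big(G_{-j,0}^\gamma-G_{-j-1,0}^\gamma\big)\le\gamma\sum_{j\ge0}G_{-j,0}^\gamma\,g_{-j-1}.$$
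By (14)–(16), $\mathbf EU^\gamma\le C\,\mathbf E[gU^\kappa]\le Ca^\kappa$.

Next, let $W_j=\prod_{n=-j}^{-1}f_n\le G_{-j,0}$, and abbreviate $g^{(j)}=g_{-j-1}$ and $k^{(j)}=k_{-j-1}$. Solving the recursions, with a summation by parts for $T_0=\sum_{j\ge1}W_j$, gives
$$D_0=\sum_{j\ge0}W_j\,[H(k^{(j)})-H(g^{(j)})],\qquad
\bar T_0=\sum_{j\ge0}W_j\,[(j-L/v)\,g^{(j)}+j\,k^{(j)}].$$
Since $(2-\gamma)(1-f)\le1-f^{2-\gamma}$ on $[0,1]$, telescoping also gives
$$\sum_jW_j^{2-\gamma}(g^{(j)}+k^{(j)})\le\frac1{2-\gamma}.$$
By the Cauchy–Schwarz inequality, for any numbers $y_j,y_j'$,
$$\Big[\sum_jW_j(g^{(j)}y_j+k^{(j)}y'_j)\Big]^2\le C\sum_jG_{-j,0}^\gamma\,(g^{(j)}y_j^2+k^{(j)}y_j'^2).$$
As $U^2\le U^\gamma$, we can apply (15) to both remaining quantities.

For $D_0$, we take
$$F_j=H(g)^2/g+H(k)^2/k\le C\,(\omega^{\kappa-1}+U^{\gamma-\kappa}).$$
For $\bar T_0$, we take $F_j=g\,(j-L/v)^2+k\,j^2$. Since $0\le z\le L$, (14) gives
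$$\sum_j\varphi_j(z)F_j\le Cg\,[L+(L-z)^2]+Ck\,(1+z^2)\le CL\,\omega^{\kappa-1}+CU^{\gamma-\kappa}.$$
In both cases we conclude by (16) and the bound on $\mathbf EU^\gamma$. $\square$

### 3.3 Lower estimate

**Proposition 3.5** *For all real $\lambda$ and $\beta$,*
$$\mathbf E[U_0^2(\lambda A_0+\beta\bar T_0)^2]\ge c\,a^\kappa(\lambda^2+L\beta^2).$$

*Proof.* We may assume $\lambda^2+L\beta^2=1$. We follow the filter while $U_n$ climbs from order $e^{-L}$ to order one.

*Step 1 : starting point.* We have $U_1(1+Z_0)f_0\le Z_0$ and $\mathbf E_0e^{\xi_0}=r/(1-a)$. The identity preceding (12) then gives $\mathbf E[p_1f_0\mid\mathcal Y_{-1}]\le rp_0$. We apply this to
$$T_1=f_0(T_0+1),\qquad 1-A_1=f_0(1-A_0)+k_0.$$
By stationarity and Proposition 3.4,
$$(1-r)\,\mathbf E[p_0T_0]\le\mathbf Ep_0\le Ca,\qquad(1-r)\,\mathbf E[p_0(1-A_0)]\le\mathbf E[p_1k_0]\le Ca^\kappa .$$
Recall that $p_0\ge a$. By Markov's inequality, for a large constant $C_0$ the event
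$$\mathcal G=\{U_0\le C_0e^{-L},\ \ T_0\le C_0,\ \ 1-A_0\le1/L\}\in\mathcal Y_{-1}$$
has probability at least $\frac12$.

*Step 2 : the random walk.* Let $\tau=\min\{j:S_j\ge L\}$. We use three classical facts about a Gaussian walk with drift $v>0$, see Gut [8]:

- the event $\{S_j\ge vj/2\text{ for all }j\}$ has a positive probability, say $3c_0$;
- the mean passage time above a level $z\ge0$ is at most $C(1+z)$;
- $(\tau-L/v)/\sqrt L$ converges in law to a nondegenerate Gaussian variable as $L\to\infty$.

Put $\Xi=\sum_{j=1}^\tau(\tau-j+1)\,e^{S_j-L}$. By the Markov property and the second fact, the terms with $j<\tau$ have total $\tilde{\mathbf P}$–mean at most $C\sum_j\varphi_j(L)$. So does the last term, by conditioning on the position before the crossing. Hence $\tilde{\mathbf E}\,\Xi\le C$.

By the third fact, as $L\to\infty$ with $\lambda^2+L\beta^2=1$, no limit law of $\lambda+\beta(\tau-L/v)$ has an atom at zero. There are therefore constants $c_1,C_1$, independent of $(\lambda,\beta)$, such that the event
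$$\mathcal E=\{S_j\ge vj/2\text{ for all }j\le\tau,\quad\Xi\le C_1,\quad|\lambda+\beta(\tau-L/v)|\ge c_1\}$$
satisfies $\tilde{\mathbf P}[\mathcal E]\ge c_0$. On $\mathcal E$ we have $S_\tau\le L+\log C_1$ and $\tau\le CL$. Applying (12) on each event $\{\tau=j\}$ yields
$$\mathbf P[\mathcal G\cap\mathcal E]\ge c\,(1-a)^{CL}e^{-\kappa L}\ge c\,a^\kappa. \tag{17}$$

*Step 3 : the filter on $\mathcal G\cap\mathcal E$.* From $U_{j+1}\le e^{-L}+U_je^{\xi_j}$, we get for $j\le\tau$
$$U_j\le e^{S_j-L}\Big(C_0+\sum_{l=1}^je^{-S_l}\Big)\le Ce^{S_j-L}.$$
Hence $\sum_{j<\tau}(\tau-j)Z_j\le C\,\Xi\le C$, and so $\Pi_\tau\le C$. By (13), $U_j\ge ce^{S_j-L}$ for $j\le\tau$. Consequently $g_j\le e^{-L}/Z_j\le Ce^{-vj/2}$ for $j<\tau$. Since
$$f_j=\frac{1-e^{-L}}{(1+e^{-L}/Z_j)(1+Z_j)},$$
we obtain $U_\tau\ge c$ and $A_\tau\ge A_0\prod_{j<\tau}f_j\ge c$.

Furthermore,
$$T_{j+1}-(j+1)A_{j+1}=f_j(T_j-jA_j)+f_j(1-A_j)-(j+1)g_j,$$
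and $1-A_j\le1/L+\sum_{l<j}Z_l$. Therefore
$$|T_\tau-\tau A_\tau|\le C_0+\frac\tau L+\sum_{j<\tau}(\tau-j)Z_j+\sum_{j<\tau}(j+1)g_j\le C .$$
As $|\beta|\le L^{-1/2}$, it follows that
$$\lambda A_\tau+\beta\bar T_\tau=A_\tau\,[\lambda+\beta(\tau-L/v)]+O(L^{-1/2}).$$
Thus $U_\tau|\lambda A_\tau+\beta\bar T_\tau|\ge c_2$ on $\mathcal G\cap\mathcal E$, for a constant $c_2>0$.

*Step 4 : return to time zero.* Let $\mathcal E_j$ be the event $\mathcal G\cap\mathcal E\cap\{\tau=j\}$, shifted so that the climb starts at time $-j$ and ends at time $0$. If both $\mathcal E_j$ and $\mathcal E_{j'}$ occur, with $j>j'$, then
$$\tfrac12v(j-j')\le\xi_{-j}+\dots+\xi_{-j'-1}\le\log C_1 .$$
So at most $C$ of these events occur simultaneously. By stationarity and (17),
$$\mathbf P\big[\,U_0|\lambda A_0+\beta\bar T_0|\ge c_2\,\big]\ge c\sum_j\mathbf P[\mathcal E_j]\ge c\,a^\kappa .\qquad\square$$

### 3.4 The information matrix

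*Proof of Theorem 3.1.* By Lemma 1.1 and (10), for any $\kappa>1$,
$$I(u)^{1/2}\asymp|\dot h^1|+|t|\,\|U_0\|_2+\Big\|U_0\Big(\dot x_0+\frac{\dot r}{r(1-r)}\Big)\Big\|_2. \tag{18}$$

(i) Propositions 3.4 and 3.5, together with $0\le A_0\le1$, give
$$\|U_0\|_2\asymp a^{\kappa/2},\qquad\|U_0(\lambda A_0+\beta\bar T_0)\|_2\asymp a^{\kappa/2}(|\lambda|+\sqrt L\,|\beta|).$$
Since $U_0^2x_0^2\le CU_0^\gamma$, they also give
$$\|U_0(x_0+D_0)\|_2\le Ca^{\kappa/2},\qquad\|U_0T_0\|_2\le CLa^{\kappa/2}.$$
By (8), (9) and (11), the last norm in (18) differs from $\|U_0(\lambda A_0+\beta\bar T_0)\|_2$ by at most
$$Ca^{\kappa/2}\,(\,|t|+L|\dot h^1|+|\beta|+a|\lambda|\,).$$
The first two error terms are bounded by a constant times the first two terms of (18). The other two are negligible compared with $a^{\kappa/2}(|\lambda|+\sqrt L|\beta|)$. This proves (5).

Let $u^\circ=(\dot Q^\circ,\dot h^\circ)$ be the direction with $\dot\delta=\delta$ and $\dot h^1=\dot\sigma=\dot\Lambda=0$. In the direction $(0,\dot h^\circ)$ we have $\dot L=0$ and $\dot\kappa=-2(\kappa-1)$, hence $\dot\Lambda=-2(\kappa-1)L$. By (5),
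$$I(u^\circ)\le Ca^\kappa,\qquad I(0,\dot h^\circ)\ge cL^2a^\kappa. \tag{19}$$
So $\varpi\ge cL^2$ by (2). The reverse bound is Theorem 1.3 (i).

(ii) In a direction $(0,\dot h)$, we have $\dot L=\dot r=0$ and $|\dot\xi_n|\le C|\dot h|(1+|Y_n|)$. By (7),
$$|\dot x_0|\le\sum_{j\ge1}G_{-j,0}\,|\dot\xi_{-j}|.$$
By (12) and (13),
$$\mathbf E[(U_jG_{0,j}\,\dot\xi_0)^2]\le C\,\mathbf E[U_0^2]\;\mathbf E_0[e^{2S_j}\dot\xi_0^2]\le C\,\mathbf E[U_0^2]\,|\dot h|^2e^{-(\kappa-2)\delta^2j}.$$
For $\kappa>2$, Minkowski's inequality gives $\|U_0\dot x_0\|_2\le C|\dot h|\,\|U_0\|_2$. Hence $I(0,\dot h)^{1/2}$ is bounded by a constant times the first two terms of (18). These terms do not involve $\dot Q$, so $I(0,\dot h)\le CI(\dot Q,\dot h)$ for every $\dot Q$. $\square$

*Proof of Corollary 3.2.* The efficient variance of a function $\phi$ is the supremum of $\dot\phi^2/I(u)$ over the allowed directions. By (5), (8) and (11), the variances of $L$ and $\zeta$ have orders

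- $a^{-\kappa}L^2$ and $a^{-\kappa}$, when all directions are allowed;
- $a^{-\kappa}L$ and $a^{-\kappa}/L$, when $t=\dot h^1=0$.

By (11), these are also the orders for $\log a$ and $r$. If only $a$ varies, with $\dot a=a$, then $\dot\sigma=O(a)$ and $\dot\Lambda=-\kappa+o(1)$, so that $I(u)\asymp a^\kappa$. $\square$

### 3.5 Arbitrary levels and number of states

*Proof of Theorem 1.3 (ii).* Given $h$, let $\delta=|h^2-h^1|$ and $\mathbf n=(h^2-h^1)/\delta$. Take $(a,r)$ as above with $\kappa=\frac32$, and put $s=e^{-40L}$. Define a probability $\mu$ on the states other than 2 by
$$\mu^1=1-(N-2)s,\qquad \mu^j=s\quad(j\ge3).$$
Let the chain move to state 2 with probability $r$ from state 2, and with probability $a$ from every other state. Otherwise, the next state is drawn from $\mu$. All transition probabilities are then at least $e^{-41L}$, for $L$ large.

Consider the two directions in (19), with $h^2$ moving along $\mathbf n$, and with $\mu$ and the other levels fixed. The indicator of state 2 is a two–state chain, with observation densities $\bar b=\sum_j\mu^jb^j$ and $b^2$. The prediction filter gives some mass $p^s_n$ to state 2, and equals $(1-p_n^s)\mu$ elsewhere. By Lemma 1.1,
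$$I(u)^{1/2}\asymp\|\dot p_0^s\|_2+|\dot\delta|\,\|p_0^s\|_2. \tag{20}$$
Equations (6), (7) and (10) hold for $p_n^s$, with $\xi_n$ replaced by
$$\xi_n^s=\delta\,\mathbf n^*(Y_n-h^1)-v-\log(\bar b/b^1)(Y_n).$$

Couple this model with the two–state example by replacing each state $j\ge3$ with state 1, keeping the same noise, and projecting on $\mathbf n$. A replacement has probability at most $Ns$ at each time. Also $|\log(\bar b/b^1)|\le Cs\sum_jb^j/b^1$. Hence
$$\|\xi_0^s-\xi_0\|_8+\|\dot\xi_0^s-\dot\xi_0\|_8\le Cs^{1/8}.$$

As a function of $x_n+\xi_n$, the value $x_{n+1}$ has derivative $f_n\in(0,1-e^{-L}]$, while $f_n$ and $g_n$ are 1–Lipschitz. In both directions, $|\dot L|\le L$ and $|\dot r|+\|\dot\xi_0\|_8\le C$. Stationarity and (7) give successively
$$\|x_0^s-x_0\|_8\le Ce^Ls^{1/8},\qquad\|\dot x_0\|_8\le CLe^L,\qquad\|\dot x_0^s-\dot x_0\|_4\le CLe^{3L}s^{1/8}.$$
By (10),
$$\|p_0^s-p_0\|_2+\|\dot p_0^s-\dot p_0\|_2\le CLe^{-2L}=o(a^{\kappa/2}).$$
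Since (20) holds in both models, the bounds (19) persist for the $N$–state model. Thus $\varpi\ge cL^2$. It remains to choose $a$ so that $L=\frac1{41}\log(1/\varepsilon)$. $\square$

### 3.6 The recursive CLSE

We close by observing that least squares has no counterpart of Theorem 1.3 (i). For $N=2$ and $d=1$, the Hessian of the prediction error contrast of [10] is the quadratic form
$$J(u)=\mathbf E\big[\,\delta\,\dot p_1+(1-p_1)\dot h^1+p_1\dot h^2\,\big]^2 .$$
The conditional variance of $Y_1$ given $\mathcal Y_0$ lies in $[1,1+\delta^2/4]$. Whenever $J$ is invertible, the RCLSE covariance of [10, Theorem 2.7] therefore lies between $J^{-1}$ and $(1+\delta^2/4)J^{-1}$.

Take $a=r=\frac12$. Then $p_1=\frac12$ and $\dot p_1=\dot a(1-\pi)+\dot r\pi$, where $\pi=\mathbf P[X_0=2\mid\mathcal Y_0]$ is not constant. So $J$ is positive definite on the directions with $\dot h=0$. But it vanishes for $\dot a=\dot r=-1$ and $\dot h^1=\dot h^2=\delta$. The least squares analogue of (2) is thus infinite at a point where $\nu_{\min}=\frac12$, and around which the likelihood price is bounded.
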